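\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\YY{\mathbb{Y}}

\title{Dimension-Uniform Lower Bounds for Approximation by Shallow ReLU$^k$ Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a saturation theorem for shallow ReLU$^k$ networks on $\SS^d$ that holds for every width $n$ and every dimension $d$, with a constant depending only on $k$. All network parameters are free, and no separation or coefficient bound is assumed. For a target of smoothness $\frac{d+2k+1}{2}$ with the natural parity, the relative $\mathcal L^2$ error is at least a constant multiple of $n^{-1/2}M^{-(2k+1)/4}$, where $M$ is an explicit critical degree. This degree grows only logarithmically until the width or a smoothness ratio of the target becomes exponential in $d$. The theorem improves a lower bound of Mao and Xu, which is asymptotic in a fixed dimension and degenerates when two inner parameters approach each other.

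For odd $k$, the new bound is attained up to constants for all $n$ and $d$. At exponential width we determine the error of each sufficiently smooth target, uniformly in $d$. At polynomial width we find the exact constant. For example, as $d\to\infty$, the best squared ReLU error for the Euclidean norm is asymptotic to $(\frac\pi2-1)/n$, $(\frac\pi2-\frac32)/n$, $(\frac\pi2-\frac{37}{24})/n,\dots$ in the ranges $1\ll n\ll d$, $d\ll n\ll d^2$, $d^2\ll n\ll d^3,\dots$.
\end{abstract}

\section{Introduction}

Networks with one hidden layer can approximate every continuous function on a compact set \cite{cybenko}, and the quantitative theory asks how many neurons a given accuracy costs. We study this question on the unit sphere $\SS^d\subset\RR^{d+1}$ for the activation $\sigma_k(t)=\max\{t,0\}^k$, where $\sigma_0$ is the Heaviside function. Put
\begin{equation}
\Sigma_n^k:=\Big\{\sum_{j=1}^na_j\sigma_k(\theta_j\cdot\circ):~\theta_j\in\SS^d,~a_j\in\RR\Big\},\qquad E_n(f):=\inf_{f_n\in\Sigma_n^k}\|f-f_n\|,
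\end{equation}
where $\|\cdot\|$ is the $\mathcal L^2$ norm for the uniform probability measure $\mu_0$ on $\SS^d$. We write
\[
\alpha:=k+\frac12,\qquad s:=\frac{d+2k+1}{2}.
\]

Two kinds of upper bounds are known for targets that are integrals of neurons. Random sampling gives the rate $n^{-1/2}$ with a constant independent of $d$ \cite{barron}. In a fixed dimension the rate improves to $n^{-s/d}=n^{-1/2}n^{-\alpha/d}$ \cite{siegelxu}. For targets in the Sobolev space $\mathcal H^s$, prescribed quasi-uniform inner parameters already achieve this rate \cite{liu2025}. On the sphere, the natural class for these results is given by the parity condition
\begin{equation}\label{eq:parity}
f(-\eta)=(-1)^{k+1}f(\eta).
\end{equation}

A saturation theorem asserts that further smoothness cannot improve the rate for any nontrivial target. Mao and Xu \cite{maoxu} proved such a theorem for prescribed parameters. For fixed $d$ and fixed $f\in\mathcal H^r(\SS^d)$ with $r>s$, they showed that asymptotically
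\begin{equation}\label{eq:MX}
\inf_{a\in\RR^n}\Big\|f-\sum_{j=1}^na_j\sigma_k(\theta_j\cdot\circ)\Big\|\geq c\,n^{-1/2}\underline h^{\alpha}\|f\|,
\end{equation}
where $\underline h$ is the least geodesic distance between $\theta_i$ and $\pm\theta_j$, $i\neq j$. This has order $n^{-s/d}$ when $\underline h$ is comparable to $n^{-1/d}$. Subsequent work has supplied Bernstein inequalities and inverse theorems under separation or coefficient conditions \cite{liu2026ls,lmsx}, and geometry-dependent lower bounds on Euclidean domains \cite{lmx}. Related lower bounds in a fixed dimension are known for the approximation of a ball by zonotopes \cite{blm} and for quantization in energy distances \cite{cffm}.

Estimate \eqref{eq:MX} leaves two questions open. First, an optimized network may use clusters of neurons with large cancelling coefficients, and then $\underline h$ is arbitrarily small. Second, the factor $n^{-\alpha/d}$ matters only when $n$ is exponential in $d$, so an asymptotic statement in a fixed dimension says nothing about networks of polynomial width. The high-dimensional lower bounds that we know concern the worst target in a class \cite{barron,lww}, specially constructed oscillating targets \cite{eldan}, or random inner parameters \cite{ghorbani}.

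In this paper we address both questions. Let $\phi_\theta$ be the component of $\sigma_k(\theta\cdot\circ)$ with parity \eqref{eq:parity}, scaled to have norm one. Every nonzero $f\in\mathcal H^s(\SS^d)$ with this parity has a unique density $g\in\mathcal L^2(\SS^d)$ of the same parity such that
\begin{equation}\label{eq:Lambda}
f=\int_{\SS^d}\phi_\theta\,g(\theta)\,d\mu_0(\theta),\qquad\text{and we set}\qquad\Lambda(f):=\frac{\|g\|^2}{\|f\|^2}\geq1.
\end{equation}
Here $\|g\|$ is an equivalent $\mathcal H^s$ norm of $f$. Define the \emph{critical degree}
\begin{equation}\label{eq:M}
M_d(x):=\min\Big\{m\geq1:~\binom{m+d}{d}\geq x^2\Big\},\qquad x>0.
\end{equation}
Up to absolute constants,
\begin{equation}\label{eq:Morder}
M_d(x)\simeq\begin{cases}1+\dfrac{\log x}{\log(2+d/\log x)},&1<x\leq e^d,\\[10pt] d\,x^{2/d},&x\geq e^d.\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:lower}, is the left inequality in
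\begin{equation}\label{eq:main}
c_k\frac{\|f\|}{\sqrt n\,M_d(n\Lambda(f))^{\alpha/2}}\leq E_n(f)\leq C_k\frac{\|g\|_{\mathcal L^1}}{\sqrt n\,M_d(n)^{\alpha/2}},\qquad n,d\geq1.
\end{equation}
The right inequality is Theorem~\ref{thm:upper}. In a fixed dimension, \eqref{eq:main} gives the saturation order $n^{-s/d}$ for the whole nonlinear class, including the endpoint $r=s$. In high dimension, it shows that even a low-degree polynomial with parity \eqref{eq:parity} cannot be approximated faster than $n^{-1/2}$, up to a logarithm, before the width is exponential. The results are sharp in three senses.
\begin{enumerate}
\item \emph{All widths.} For odd $k$ we have $E_n(1)\simeq n^{-1/2}M_d(n)^{-\alpha/2}$ for all $n$ and $d$, and likewise for nonnegative densities that are not too concentrated (Corollary~\ref{cor:sharp}). For ReLU, the target $1$ is the Euclidean norm.
\item \emph{Exponential width.} For every $k$ and every target in $\mathcal H^{s+1}$, the upper bound in \eqref{eq:main} is matched from an explicit width onward (Theorem~\ref{thm:exp}).
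\item \emph{Polynomial width.} For ReLU, if $d\to\infty$, $d^\ell\ll n\ll d^{\ell+1}$ and $\Lambda(f)$ stays bounded, then (Theorem~\ref{thm:stair})
\begin{equation}\label{eq:relustair}
\frac{nE_n(f)^2}{\|f\|^2}\longrightarrow\frac\pi2-1-\sum_{j=1}^{\ell}\frac{((2j-3)!!)^2}{(2j)!}.
\end{equation}
\end{enumerate}

Like the proof in \cite{maoxu}, ours compares the high-degree parts of the network and the target. In place of diagonal dominance, we use the fact that the moment tensors of a network have rank at most $n$. The tensor expansion is standard in learning theory \cite{dfs,glm}. The inequality between trace, rank and Frobenius norm underlies the Welch bound \cite{welch} and the lower bounds for quadrature with signed weights in \cite{vybiral,hknv,kv}, which are the closest precedents for our argument. Here it is used to compare tensors of different orders. For \eqref{eq:relustair} we also construct cubature rules of degree $2\ell$ with $O(d^\ell)$ nodes whose weights are asymptotically positive and equal. To our knowledge, the lower bound in \eqref{eq:main} is the first saturation estimate for these networks that is uniform in both width and dimension.

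Throughout, $d\geq1$ and $k\geq0$ are integers. The constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $k$. The notation $a\ll b$ means $a/b\to0$, and $(-1)!!=1$.

\section{Moment tensors of shallow networks}

This section expresses the norm of a network through the tensors $\sum_ja_j\theta_j^{\otimes m}$, with weights that do not depend on $d$. We then bound these tensors from below and show that the basic bound can be attained asymptotically.

\subsection{Spherical harmonics and the \texorpdfstring{ReLU$^k$}{ReLU-k} multipliers}

We recall some facts from \cite{daixu}. Put $D=d+1$ and $B(m)=\binom{m+d}{d}$. Let $\YY_m$ be the space of spherical harmonics of degree $m$, let $\PP_m=\YY_0\oplus\dots\oplus\YY_m$, and let $\Pi_m$ and $\mathcal P_m$ be the orthogonal projections onto these spaces. For $m\geq1$,
\[
N(m):=\dim\YY_m=\frac{(2m+d-1)\Gamma(m+d-1)}{m!\,\Gamma(d)}\leq\dim\PP_m\leq2B(m).
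\]
We have $\|f\|_{\mathcal H^r}^2=\sum_m(1+m^{2r})\|\Pi_mf\|^2$ and $\|\nabla f\|^2=\sum_mm(m+d-1)\|\Pi_mf\|^2$.

The mean of $Y\in\YY_m$ over the parallel $\{\theta:\theta\cdot v=t\}$ is $P_m(t)Y(v)$, where $P_m$ is the Gegenbauer polynomial with $P_m(1)=1$. On $[-1,1]$,
\begin{equation}\label{eq:gegen}
|P_m|\leq1,\qquad|P_m'|\leq\frac{m(m+d-1)}{d},\qquad P_m(t)=\EE\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^m,
\end{equation}
where $\xi$ is a coordinate of a uniform point of $\SS^{d-1}$.

Let $\mathcal I=\{m\geq0:m\equiv k+1\bmod2\}$, and let $\iota\in\{0,1\}$ be its least element. Write $f^*=\sum_{m\in\mathcal I}\Pi_mf$ for the component of $f$ with parity \eqref{eq:parity}. A subscript $*$ on a function space denotes the subspace with this parity. We have
\begin{equation}\label{eq:split}
\sigma_k(t)=\psi(t)+\tfrac12t^k,\qquad\psi(t):=\tfrac12\operatorname{sgn}(t)\,t^k=\tfrac12\big(\sigma_k(t)-(-1)^k\sigma_k(-t)\big)
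\end{equation}
for $t\neq0$, and $\phi_\theta=\psi(\theta\cdot\circ)/\|\psi(\theta\cdot\circ)\|$. For a finite signed measure $\nu$ with total variation $\|\nu\|_1$, put
\[
A\nu:=\int_{\SS^d}\phi_\theta\,d\nu(\theta),\qquad\text{so that}\qquad\|A\nu\|\leq\|\nu\|_1.
\]
A function $g$ is identified with the measure $g\,d\mu_0$. Taking parity components gives
\begin{equation}\label{eq:reduce}
E_n(f)\geq\inf\big\{\|f^*-A\nu\|:~\nu\text{ has at most }n\text{ atoms}\big\}.
\end{equation}
Here and below, a measure with at most $n$ atoms means a linear combination of at most $n$ point masses.

By the Funk--Hecke formula, $A$ acts on $\YY_m$ as multiplication by a real number $\lambda_m$, and $\sum_m\lambda_m^2N(m)=\|\phi_\theta\|^2=1$. These numbers vanish for $m\notin\mathcal I$. For $m\in\mathcal I$, their classical values are (see, e.g., \cite[Appendix D]{bach})
\begin{equation}\label{eq:mult}
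|\lambda_m|=\frac{k!}{2^{k+1}\pi\|\psi(\theta\cdot\circ)\|}\cdot\frac{\Gamma(\frac{d+1}2)\,|\Gamma(\frac{m-k}2)|}{\Gamma(\frac{m+d+k+1}2)}.
\end{equation}

\begin{lemma}\label{lem:mult}
Let $\omega(m)=(m+m^2/d)^{-\alpha}$. For $m\in\mathcal I$ we have $\lambda_m\neq0$ and
\begin{equation}\label{eq:ratio}
\Big|\frac{\lambda_{m+2}}{\lambda_m}\Big|=\frac{|m-k|}{m+d+k+1}<1.
\end{equation}
If also $m>k$, then $\lambda_m^2N(m)\simeq\omega(m)/m$. Moreover, $\|\phi_\theta-\mathcal P_m\phi_\theta\|^2\lesssim\omega(m)$ for all $m\geq1$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:mult}. We have $\|\psi(\theta\cdot\circ)\|^2\simeq d^{-k}$, and the duplication formula gives $\Gamma(x/2)^2\simeq2^{-x}x^{-1/2}\Gamma(x)$ for $x\geq1$. Hence, for $m\in\mathcal I$ with $m>k$,
\[
\lambda_m^2N(m)\simeq d^k\,\frac{\Gamma(d+1)\Gamma(m-k)}{\Gamma(m+d+k+1)}\Big(\frac{m+d}{dm}\Big)^{1/2}\frac{\Gamma(m+d)}{m!\,\Gamma(d)}\simeq\frac{d^\alpha}{m^{\alpha+1}(m+d)^\alpha}=\frac{\omega(m)}m.
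\]
Summing over the degrees above $m$ proves the last claim for $m\geq k$. For $1\leq m<k$ it holds because $\omega(m)\simeq1$.
\end{proof}

For fixed $d$, the lemma shows that $|\lambda_m|$ has order $m^{-s}$ on $\mathcal I$. Thus $A:\mathcal L^2_*\to\mathcal H^s_*$ is an isomorphism, which justifies \eqref{eq:Lambda}.

\subsection{The critical degree}

For even $m$, put
\begin{equation}\label{eq:beta}
\beta_m:=\int_{\SS^d}\eta_1^m\,d\mu_0(\eta)=\prod_{\substack{1\leq i<m\\ i\text{ odd}}}\frac{i}{i+d}.
\end{equation}

\begin{lemma}\label{lem:M}
The estimate \eqref{eq:Morder} holds, and $M_d(x)\leq2d\,x^{2/d}$ for $x\geq1$. Furthermore:
\begin{enumerate}
\item[(a)] $B(2m)\geq(1+d/2)B(m)$ for $m\geq1$, and $M_d((d+1)x)\leq16M_d(x)$;
\item[(b)] if $m\geq1$ and $B(m)\geq x$, then $M_d(x)\lesssim m+m^2/d$;
\item[(c)] if $m$ is even and $m\geq M_d(x)$, then $\beta_m\leq1/x$.
\end{enumerate}
\end{lemma}

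\begin{proof}
We use the elementary bounds
\begin{equation}\label{eq:binom}
\Big(1+\frac md\Big)^d\leq B(m)\leq e^d\Big(1+\frac md\Big)^d,\qquad\Big(1+\frac dm\Big)^m\leq B(m)\leq e^m\Big(1+\frac dm\Big)^m.
\end{equation}
The first pair gives $d(x^{2/d}/e-1)\leq M_d(x)\leq\lceil d\,x^{2/d}\rceil$. This proves the stated upper bound, and \eqref{eq:Morder} for $x\geq e^d$.

If $1<x\leq e^d$, then $M_d(x)\leq8d$. For $m\leq8d$, the second pair gives $\log B(m)\simeq F(m):=m\log(2+d/m)$. The function $F$ is increasing and satisfies $F(ty)\geq tF(y)/(1+\log_2t)$ for $t\geq1$. Also $F(y)\simeq\log x$ at $y=\log x/\log(2+d/\log x)$. Hence $M_d(x)\simeq1+y$.

(a) We have
\[
\frac{B(2m)}{B(m)}=\prod_{i=1}^d\frac{2m+i}{m+i}\geq\prod_{i=1}^d\frac{2+i}{1+i}=1+\frac d2.
\]
Four applications give $B(16m)\geq(d+1)^2B(m)$.

(b) It suffices to find $m'\lesssim m+m^2/d$ with $B(m')\geq B(m)^2$. If $v=d/m\geq40$, then $(1+v/4)^2\geq e(1+v)$, and the second pair in \eqref{eq:binom} allows $m'=4m$. Otherwise take $m'=\lceil41e^2(m+m^2/d)\rceil$. Then $m'/d\geq e^2(1+m/d)^2$, and the first pair applies.

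(c) Since $i/(i+d)$ increases with $i$, we have $\beta_m^2\leq\prod_{i=1}^m\frac i{i+d}=1/B(m)$.
\end{proof}

\subsection{The norm of a network in terms of tensors}

For a finite signed measure $\nu$, define
\[
T_m\nu:=\int_{\SS^d}\theta^{\otimes m}\,d\nu(\theta),\qquad\text{so that}\qquad|T_m\nu|^2=\iint(\theta\cdot\theta')^m\,d\nu(\theta)\,d\nu(\theta'),
\]
where $|\cdot|$ is the Frobenius norm. Let $Z$ be a standard normal variable and let $H_m$ be the monic Hermite polynomials. Put
\[
c_m:=\frac{(\EE\,\psi(Z)H_m(Z))^2}{m!\,\EE\,\psi(Z)^2},\qquad W_m:=\sum_{j\geq m}c_j.
\]
These numbers do not depend on $d$. We have $W_0=1$, $c_m=0$ for $m\notin\mathcal I$, and $c_0>0$ when $k$ is odd. Since $\psi^{(k+1)}=k!\,\delta_0$, Gaussian integration by parts gives
\begin{equation}\label{eq:cm}
c_m=\frac{2\,(k!)^2\,((m-k-2)!!)^2}{\pi\,(2k-1)!!\,m!}\simeq m^{-\alpha-1},\qquad m\in\mathcal I,\quad m>k.
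\end{equation}
In particular, $W_m\simeq m^{-\alpha}$ for $m\geq1$.

\begin{lemma}\label{lem:norm}
For every finite signed measure $\nu$,
\begin{equation}\label{eq:norm}
\|A\nu\|^2=\sum_{j\in\mathcal I}c_j|T_j\nu|^2.
\end{equation}
If $g\in\mathcal L^2(\SS^d)$, $m$ is even and $j\geq m$, then
\begin{equation}\label{eq:smooth}
|T_jg|^2\leq\beta_m\|g\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\RR^D$. Its length and direction are independent, and $\psi$ is positively homogeneous. Together with Mehler's formula, this gives
\[
\langle\phi_\theta,\phi_{\theta'}\rangle=\frac{\EE\,\psi(\theta\cdot G)\psi(\theta'\cdot G)}{\EE\,\psi(Z)^2}=\sum_jc_j(\theta\cdot\theta')^j.
\]
The series converges uniformly, and integration yields \eqref{eq:norm}. For \eqref{eq:smooth}, integrate the inequality
\[
|(\theta\cdot\theta')^jg(\theta)g(\theta')|\leq\tfrac12(\theta\cdot\theta')^m\big(g(\theta)^2+g(\theta')^2\big).\qedhere
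\]
\end{proof}

\subsection{Lower bounds for the tensors \texorpdfstring{$T_j\nu$}{Tj}}

Our lower bounds use the width of the network only through the next lemma.

\begin{lemma}\label{lem:rank}
Let $\nu$ have at most $n$ atoms. Let $P(\theta)=(\theta^{\otimes a})^\top\Phi\,\theta^{\otimes b}$, where $\Phi$ is a complex $D^a\times D^b$ matrix of operator norm at most one. Then
\begin{equation}\label{eq:rank}
\Big|\int P\,d\nu\Big|\leq\sqrt n\,|T_j\nu|,\qquad j\geq a+b,\quad j\equiv a+b\bmod2.
\end{equation}
In particular,
\begin{equation}\label{eq:compare}
|T_i\nu|\leq\sqrt n\,|T_j\nu|,\qquad i,j\in\mathcal I,\quad i\leq j.
\end{equation}
Consequently, for every $m\geq0$, the seminorm $[\nu]_m:=(\sum_{j\geq m}c_j|T_j\nu|^2)^{1/2}$ satisfies
\begin{equation}\label{eq:tail}
[\nu]_m\geq\sqrt{W_m/n}\,\|A\nu\|.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\Phi$ by $\Phi\otimes I_{D\times D}$ raises both $a$ and $b$ by one. It changes neither the operator norm nor the values of $P$ on $\SS^d$. We may therefore assume $j=a+b$.

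The matrix $X=\int\theta^{\otimes b}(\theta^{\otimes a})^\top d\nu$ has rank at most $n$ and Frobenius norm $|T_j\nu|$. The sum of its singular values is thus at most $\sqrt n\,|T_j\nu|$. Since $\int P\,d\nu=\operatorname{tr}(\Phi X)$, we obtain \eqref{eq:rank}. Taking $a=0$, $b=i$ and the supremum over unit row vectors $\Phi$ gives \eqref{eq:compare}.

For $i\in\mathcal I$ with $i<m$, square \eqref{eq:compare}, multiply by $c_j$ and sum over $j\geq m$. This yields $W_m|T_i\nu|^2\leq n[\nu]_m^2$. By \eqref{eq:norm},
\[
\|A\nu\|^2\leq\Big(\frac{n(1-W_m)}{W_m}+1\Big)[\nu]_m^2\leq\frac n{W_m}[\nu]_m^2.\qedhere
\]
\end{proof}

To detect the norm $\|g\|_1$, we need more polynomials to which \eqref{eq:rank} applies. We obtain them from the coherent-state measurement used in quantum de Finetti theorems \cite{ckmr}.

\begin{lemma}\label{lem:S}
For each integer $p\geq1$ there is a self-adjoint contraction $S$ of $\mathcal L^2_*$ such that
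\begin{equation}\label{eq:S}
\|g-Sg\|^2\leq\frac8p\big(d\|g\|^2+\|\nabla g\|^2\big),\qquad g\in\mathcal H^1_*.
\end{equation}
If $u\in\mathcal L^2_*$ and $|u|\leq1$, then $Su$ has the form required in Lemma~\ref{lem:rank}, with $a=p$ and $b=p+\iota$.
\end{lemma}

\begin{proof}
Let $dz$ be the uniform probability measure on the unit sphere of $\CC^D$. By Schur's lemma, $B(p)\int z^{\otimes p}(\bar z^{\otimes p})^\top dz$ is the orthogonal projection onto the symmetric tensors. Hence, for $\theta\in\SS^d$, the measure $d\pi_\theta=B(p)|z\cdot\theta|^{2p}dz$ is a probability measure, and
\[
\int(1-|z\cdot\theta|^2)\,d\pi_\theta=1-\frac{B(p)}{B(p+1)}\leq\frac dp.
\]

Let $v=v(z)\in\SS^d$ maximize $|z\cdot v|$. For almost every $z$, it is unique up to sign. The function $(1-|\langle x,y\rangle|^2)^{1/2}$ is a metric on complex lines, and $v$ is at least as close to $z$ as $\theta$ is. Thus $t:=|v\cdot\theta|$ satisfies
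\[
1-t\leq1-t^2\leq4(1-|z\cdot\theta|^2).
\]

For $u\in\mathcal L^2_*$, define
\[
Su(\theta):=\int u(v)\,(v\cdot\theta)^\iota\,d\pi_\theta(z).
\]
The integrand does not depend on the sign of $v$. Under $dz$ the pair $\pm v$ is uniformly distributed, so $S$ is bounded. Under $\pi_\theta$ its law is invariant under all orthogonal maps fixing $\theta$. Therefore $S$ acts on $\YY_m$, $m\in\mathcal I$, as multiplication by $s_m=\int t^\iota P_m(t)\,d\pi_\theta\in[-1,1]$. By \eqref{eq:gegen},
\[
(1-s_m)^2\leq2(1-s_m)\leq2\Big(1+\frac{m(m+d-1)}d\Big)\frac{4d}p,
\]
which proves \eqref{eq:S}.

Finally, $Su(\theta)=(\theta^{\otimes p})^\top\Phi\,\theta^{\otimes(p+\iota)}$ with
\[
\Phi=B(p)\int u(v)\,z^{\otimes p}\,(v^{\otimes\iota}\otimes\bar z^{\otimes p})^\top dz.
\]
The projection identity gives, for all complex tensors $x$ and $y$,
\[
B(p)\int|\langle x,z^{\otimes p}\rangle|^2dz\leq|x|^2,\qquad B(p)\int|\langle y,v^{\otimes\iota}\otimes z^{\otimes p}\rangle|^2dz\leq|y|^2.
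\]
For $\iota=1$, the second bound uses $|\langle y,v\otimes z^{\otimes p}\rangle|^2\leq\sum_i|\langle y,e_i\otimes z^{\otimes p}\rangle|^2$. If $|u|\leq1$, the Cauchy--Schwarz inequality now shows that $\Phi$ has norm at most one.
\end{proof}

\subsection{Cubature rules with almost equal weights}

By \eqref{eq:rank} with $a=b=0$, a measure $\tau$ of total mass one with $L$ atoms satisfies $|T_m\tau|^2\geq1/L$ for all even $m$. We construct a measure that is exact in low degrees and attains this bound asymptotically in all higher degrees.

The use of BCH codes to thin a product rule is due to Kuperberg \cite{kuperberg}. Signed rules with $O(d^\ell)$ nodes are also known; see \cite{dillon}. The additional requirement here is the second estimate in \eqref{eq:cub}, for which the signed correction must be very small.

\begin{lemma}\label{lem:cub}
Fix $\ell\geq0$. As $d\to\infty$, there are signed measures $\tau$ on $\SS^d$ with $L=O(d^\ell)$ atoms such that
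\begin{equation}\label{eq:cub}
T_m\tau=T_m\mu_0\quad(m=0,2,\dots,2\ell),\qquad\sup_{m\geq2\ell+2}|T_m\tau|^2\leq\frac{1+o(1)}L.
\end{equation}
\end{lemma}

\begin{proof}
For $\ell=0$, take one point mass. Let $\ell\geq1$ and $\epsilon=1/(8\ell+8)$. Constants in this proof depend on $\ell$.

\emph{Step 1: sign vectors.} Let $q$ be a power of two with $D<q\leq2D$. For $u\in\FF_q^\ell$ and $z\in\FF_q$, put
\[
x_u(z)=(-1)^{\operatorname{Tr}(u_1z+u_2z^3+\dots+u_\ell z^{2\ell-1})},
\]
where $\operatorname{Tr}$ is the trace to $\FF_2$. Weil's bound \cite[Theorem 5.38]{lidl} gives $|\sum_{z\in\FF_q}x_u(z)|\leq(2\ell-2)\sqrt q$ for $u\neq0$.

Choose a random $D$-element subset $\mathcal Z$ of $\FF_q\setminus\{0\}$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the sum $\sum_{z\in\mathcal Z}x_u(z)$ deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2D)}$. A union bound gives a set $\mathcal Z$ for which all these sums with $u\neq0$ are $O(\sqrt{D\log D})$. Index the coordinates of $\RR^D$ by $\mathcal Z$. The vectors $x_u\in\{\pm1\}^D$ then satisfy
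\begin{equation}\label{eq:corr}
x_u\cdot x_{u'}=O(\sqrt{D\log D}),\qquad u\neq u'.
\end{equation}

Let $U_j=\FF_q^j\times\{0\}\subset\FF_q^\ell$. If $I\subset\mathcal Z$ and $1\leq|I|\leq2j$, the character $u\mapsto\prod_{z\in I}x_u(z)$ is nontrivial on $U_j$. Otherwise $\sum_{z\in I}z^i$ would vanish for all odd $i<2j$. By squaring, it would vanish for all $1\leq i\leq2j$, contradicting the invertibility of a Vandermonde matrix. Thus, on polynomials of degree at most $2j$, averaging over the vectors $x_u$ with $u$ in a coset of $U_j$ agrees with averaging over $\{\pm1\}^D$.

\emph{Step 2: a small correction.} Let $\gamma$ be the standard Gaussian measure on $\RR$, and let $\rho=\frac12(\delta_1+\delta_{-1})$. Put $t=D^{1/4+\epsilon}$. Let $\kappa$ be the signed measure on $\{0,\pm t,\dots,\pm\ell t\}$ whose moments of order at most $2\ell$ are those of $\gamma-\rho$. The moments of $\gamma-\rho$ vanish up to order three, so $\int(y/t)^id\kappa(y)=O(t^{-4})$ for $0\leq i\leq2\ell$. Inverting a fixed Vandermonde matrix gives
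\[
\|\kappa\|_1=O(t^{-4})=O(D^{-1-4\epsilon}).
\]

On polynomials of degree at most $2\ell$, the measure $\gamma^{\otimes D}$ agrees with
\begin{equation}\label{eq:expand}
(\rho+\kappa)^{\otimes D}=\sum_{J\subset\mathcal Z}\kappa^{\otimes J}\otimes\rho^{\otimes(\mathcal Z\setminus J)}.
\end{equation}
Consider a term with $|J|=r$. The factor $\kappa^{\otimes J}$ annihilates a monomial of degree at most $2\ell$ unless it has degree at least four in each variable of $J$. In that case it has degree at most $2(\ell-2r)$ in the other variables. We may therefore delete the terms with $r>\ell/2$. By Step 1, in every other term we may replace the second factor by the average over $x_u|_{\mathcal Z\setminus J}$, $u\in X_J$, where $X_J$ is any nonempty union of cosets of $U_{\ell-2r}$.

Take $X_\emptyset=\FF_q^\ell$. For $1\leq r\leq\ell/2$, assign $\lfloor q^{2r}D^{-r-\epsilon}\rfloor\geq1$ cosets to each $J$ of size $r$. There are $q^{2r}$ cosets and at most $D^r$ such sets, so we can make the $X_J$ with $|J|=r$ pairwise disjoint. Their sizes satisfy
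\[
\tfrac12q^\ell D^{-r-\epsilon}\leq|X_J|\leq q^\ell D^{-r-\epsilon}.
\]
We obtain a rule $\sum_ib_i\delta_{w_i}$ for $\gamma^{\otimes D}$ that is exact up to degree $2\ell$ and has at most $q^\ell(1+O(D^{-\epsilon}))$ nodes.

Label each node by the index $u$ from which it was built. A node with label $u$ differs from $x_u$ in at most $\ell/2$ coordinates, each of size $O(t)$. The absolute weights of the nodes with a given label sum to
\[
q^{-\ell}+\sum_{1\leq r\leq\ell/2}O\big(D^{-r-4\epsilon r}\,q^{-\ell}D^{r+\epsilon}\big)=(1+o(1))q^{-\ell}.
\]

\emph{Step 3: projection to the sphere.} Put $\theta_i=w_i/|w_i|$ and
\[
\tau=\sum_ib_i\,\frac{|w_i|^{2\ell}}{\EE|G|^{2\ell}}\,\delta_{\theta_i},
\]
where $G$ has law $\gamma^{\otimes D}$. Then $T_{2\ell}\tau=\EE\,G^{\otimes2\ell}/\EE|G|^{2\ell}=T_{2\ell}\mu_0$. Contracting pairs of indices gives the lower even orders.

Since $|w_i|^2=D+O(t^2)=(1+o(1))D$, the projection multiplies all weights by $1+o(1)$. By \eqref{eq:corr}, nodes with different labels satisfy $\theta_i\cdot\theta_{i'}=O(D^{-1/2+2\epsilon})$. For nodes with the same label we use $|\theta_i\cdot\theta_{i'}|\leq1$. Uniformly in $m\geq2\ell+2$, this gives
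\[
|T_m\tau|^2\leq(1+o(1))q^{-\ell}+O\big(D^{(-1/2+2\epsilon)(2\ell+2)}\big)=(1+o(1))q^{-\ell}+O(D^{-\ell-1/2}).
\]
As $L\leq(1+o(1))q^\ell$ and $q\leq2D$, this proves \eqref{eq:cub}.
\end{proof}

\section{Uniform saturation for nonlinear \texorpdfstring{ReLU$^k$}{ReLU-k} networks}

We begin with the lower bound and its meaning in a fixed dimension. The three theorems that follow establish its sharpness.

\begin{theorem}\label{thm:lower}
Let $f\in\mathcal L^2(\SS^d)$ satisfy $0\neq f^*\in\mathcal H^s(\SS^d)$. For all $n,d\geq1$,
\begin{equation}\label{eq:lower}
E_n(f)\gtrsim n^{-1/2}\,M_d\big(n\Lambda(f^*)\big)^{-\frac{2k+1}4}\,\|f^*\|,
\end{equation}
with a constant depending only on $k$.
\end{theorem}

\begin{proof}
Write $f^*=Ag$ with $g\in\mathcal L^2_*$, and put $\Lambda=\Lambda(f^*)$. Let $m$ be the least even integer with $m\geq M_d(4n\Lambda)$, and put $\delta=\sqrt{W_m/n}\leq1$. By \eqref{eq:smooth} and Lemma~\ref{lem:M}(c),
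\[
[g]_m\leq\sqrt{W_m\beta_m}\,\|g\|\leq\tfrac12\delta\|f^*\|.
\]
Let $\nu$ have at most $n$ atoms, and put $\mathcal E=\|f^*-A\nu\|$. By \eqref{eq:tail} and \eqref{eq:norm},
\[
\delta(\|f^*\|-\mathcal E)\leq\delta\|A\nu\|\leq[\nu]_m\leq[\nu-g]_m+[g]_m\leq\mathcal E+\tfrac12\delta\|f^*\|.
\]
Hence $\mathcal E\geq\frac14\delta\|f^*\|$. Lemma~\ref{lem:M}(a) gives $m\lesssim M_d(n\Lambda)$, so $W_m\gtrsim M_d(n\Lambda)^{-\alpha}$. The claim follows from \eqref{eq:reduce}.
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $d$, and let $f\in\mathcal H^r(\SS^d)$ with $r>k+\frac12$ and $f^*\neq0$. There is $c>0$, independent of $n$, such that for all $n\geq1$
\[
E_n(f)\geq\begin{cases}c\,n^{-\frac{d+2k+1}{2d}},&r\geq s,\\[2pt] c\,n^{-\frac r{2r-2k-1}},&k+\frac12<r<s.\end{cases}
\]
A function $f\in\mathcal H^s(\SS^d)$ satisfies $E_n(f)=o(n^{-s/d})$ if and only if it is the restriction of a homogeneous polynomial of degree $k$.
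\end{corollary}

\begin{proof}
The case $r\geq s$ follows from \eqref{eq:lower} and $M_d(x)\leq2d\,x^{2/d}$. Let $r<s$, and allow constants to depend on $f,r,d,k$. For large $J$ we have
\[
\|f-\mathcal P_Jf\|\leq CJ^{-r},\qquad\|\mathcal P_Jf^*\|\geq\tfrac12\|f^*\|,\qquad\Lambda(\mathcal P_Jf^*)\leq CJ^{2(s-r)}.
\]
Theorem~\ref{thm:lower}, applied to $\mathcal P_Jf$, gives
\[
E_n(f)\geq c\,n^{-s/d}J^{-2\alpha(s-r)/d}-CJ^{-r}=J^{-r}\Big(c\big(J^{2(r-\alpha)}/n\big)^{s/d}-C\Big).
\]
Take $J=\lceil C'n^{1/(2r-2\alpha)}\rceil$ with $C'$ large.

For the last assertion, the rate $o(n^{-s/d})$ forces $f^*=0$. By \eqref{eq:split}, $f_n-f_n^*$ is a homogeneous polynomial of degree $k$ for every $f_n\in\Sigma_n^k$, so $f$ is one as well. Conversely, such a polynomial is a combination of at most $B(k)$ powers $(\theta\cdot\circ)^k$, and each power is a combination of two neurons.
\end{proof}

\begin{remark}
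In a fixed dimension, $\underline h=O(n^{-1/d})$ for every configuration. Corollary~\ref{cor:fixed} therefore gives, for all configurations, the best order that \eqref{eq:MX} can give for any of them. If $f^*=0$, then either $E_n(f)$ is bounded away from zero, or $f$ is itself a network and no bound without separation is possible.
\end{remark}

\begin{remark}
For $0\neq f\in\PP_j$ with parity \eqref{eq:parity}, Lemma~\ref{lem:mult} bounds $\Lambda(f)$ by a power of $d+1$ depending only on $j$ and $k$. By Lemma~\ref{lem:M}(a),
\[
E_n(f)\geq c(j,k)\,n^{-1/2}M_d(n)^{-\alpha/2}\|f\|\qquad\text{for all }n,d\geq1.
\]
For $n\leq e^d$, this is at least a constant multiple of $n^{-1/2}(1+\log n)^{-\alpha/2}\|f\|$.
\end{remark}

We turn to the upper bound. Its order in a fixed dimension is known \cite{siegelxu}. To make it uniform in $d$, we use the multilevel Monte Carlo method of \cite{ww,krieg}.

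\begin{theorem}\label{thm:upper}
For every finite signed measure $\mu$ on $\SS^d$ and all $n,d\geq1$,
\[
E_n(A\mu)\lesssim n^{-1/2}M_d(n)^{-\frac{2k+1}4}\|\mu\|_1.
\]
\end{theorem}

\begin{proof}
Assume $\|\mu\|_1=1$ and put $\rho=|\mu|$. For $n<4$ the zero network suffices, so let $n\geq4$. Regard $u(\theta)=\phi_\theta$ as a function with values in $\mathcal L^2(\SS^d)$. For such functions, write $\|v\|_\rho^2=\int\|v(\theta)\|^2d\rho$.

For $i\geq0$, let $V_i$ be the image of $\PP_{2^i}$ in $\mathcal L^2(\rho)$. Choose an orthonormal basis $\{b_l\}$ of polynomials with $b_1=1$, and put $\chi=\sum_lb_l^2/\dim V_i$. Draw $n_i=4^{\alpha+1}B(2^i)$ independent points $\theta_j$ from $\chi\,d\rho$, independently for different $i$, and set
\[
Q_iv=\sum_lb_l\,\frac1{n_i}\sum_{j=1}^{n_i}\frac{b_l(\theta_j)v(\theta_j)}{\chi(\theta_j)}.
\]
This is an unbiased estimator of the orthogonal projection $R_iv$ of $v$ onto $V_i\otimes\mathcal L^2(\SS^d)$. Summing the variances of its coefficients gives
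\[
\EE\|v-Q_iv\|_\rho^2\leq\|v-R_iv\|_\rho^2+\frac{\dim V_i}{n_i}\|v\|_\rho^2.
\]

Define $u_{-1}=0$ and $u_i=u_{i-1}+Q_i(u-u_{i-1})$, and put $\delta_i=\EE\|u-u_i\|_\rho^2$. The function $\theta\mapsto\mathcal P_{2^i}\phi_\theta$ is a polynomial of degree at most $2^i$, and so is $u_{i-1}$. By Lemma~\ref{lem:mult} and $\dim V_i\leq2B(2^i)$,
\[
\delta_i\leq C\omega(2^i)+\tfrac12\,4^{-\alpha}\delta_{i-1},
\]
where $C$ depends only on $k$. Since $\omega(m/2)\leq4^\alpha\omega(m)$ and $\delta_{-1}=1\leq\omega(1/2)$, induction gives $\delta_i\lesssim\omega(2^i)$ for $i\geq-1$.

Let $I\geq0$ be the largest index with $12n_I\leq n$, and let $I=-1$ if there is none. By Lemma~\ref{lem:M}(a), the levels $0,\dots,I$ use at most $n/4$ points. Draw $n'=\lfloor n/4\rfloor$ further independent points $\theta_j'$ from $\rho$, and put
\[
f_n=\int u_I\,d\mu+\frac1{n'}\sum_{j=1}^{n'}\frac{d\mu}{d\rho}(\theta_j')\,(u-u_I)(\theta_j').
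\]
This function lies in the span of the $\phi_\theta$ at the sampled points, of which there are at most $n/2$. Hence $f_n\in\Sigma_n^k$ by \eqref{eq:split}. Given $u_I$, its mean is $A\mu$, so
\[
\EE\|A\mu-f_n\|^2\leq\delta_I/n'\lesssim\omega(2^{I+1})/n.
\]
Finally, $B(2^{I+1})\gtrsim n$ by the choice of $I$. Parts (a) and (b) of Lemma~\ref{lem:M} give $\omega(2^{I+1})\lesssim M_d(n)^{-\alpha}$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $k$ be odd and $a\geq0$. Let $f=Ag$, where $g\geq0$ is even and $0<\|g\|\leq(d+1)^a\|g\|_1$. Then, for all $n,d\geq1$, the ratio of $E_n(f)$ to
\[
n^{-1/2}M_d(n)^{-\frac{2k+1}4}\|f\|
\]
lies between two positive constants depending only on $k$ and $a$. This applies to $f\equiv1$ with $a=0$.
\end{corollary}

\begin{proof}
The term $j=0$ in \eqref{eq:norm} gives $\|f\|^2\geq c_0\|g\|_1^2$. Thus $\Lambda(f)\leq(d+1)^{2a}/c_0$. Apply Theorems~\ref{thm:lower} and \ref{thm:upper} together with Lemma~\ref{lem:M}(a).
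\end{proof}

For signed densities, $\|g\|_1$ can be much larger than $\|f\|$. At exponential width, the larger quantity governs the error.

\begin{theorem}\label{thm:exp}
There is $C>0$, depending only on $k$, with the following property. Let $f=Ag$ with $0\neq g\in\mathcal H^1_*$, and put $K=(\|g\|^2+d^{-1}\|\nabla g\|^2)/\|g\|_1^2$. For all $d\geq1$ and $n\geq(2K)^{Cd}$,
\[
K^{-\frac{2k+1}{2d}}\lesssim\frac{E_n(f)}{d^{-\frac{2k+1}4}\,n^{-\frac{d+2k+1}{2d}}\,\|g\|_1}\lesssim1.
\]
\end{theorem}

\begin{proof}
Note that $K\geq1$, and take $C\geq2$. Then $n\geq e^d$, so the upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:Morder}.

For the lower bound, normalize $\|g\|_1=1$. Apply Lemma~\ref{lem:S} with $p=\lceil32dK\rceil$, and put $P=S(\operatorname{sgn}g)$. Then $\|P\|\leq1$, and \eqref{eq:S} gives
\[
\langle P,g\rangle=\langle\operatorname{sgn}g,Sg\rangle\geq1-\|g-Sg\|\geq\tfrac12.
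\]
The degree of $P$ is at most $m_1:=2p+k+1\lesssim dK$. By Lemma~\ref{lem:mult} and \eqref{eq:binom},
\[
\lambda_{m_1}^{-2}\lesssim m_1(m_1+m_1^2/d)^\alpha\,e^d(1+m_1/d)^d.
\]
Hence $\lambda_{m_1}^{-2}\leq(2K)^{Cd}\leq n$ if $C$ is large enough. By \eqref{eq:ratio}, we can write $P=Ah$ with $\|h\|\leq\sqrt n$.

Let $\nu$ have at most $n$ atoms, and put $\mathcal E=\|f-A\nu\|$. Since the kernel of $A$ is symmetric,
\[
\int P\,d\nu=\langle P,g\rangle+\langle h,A\nu-f\rangle\geq\tfrac12-\sqrt n\,\mathcal E.
\]
Let $m$ be the least even integer with $m\geq\max\{m_1,M_d(16nK)\}$. For $j\in\mathcal I$ with $j\geq m$, estimate \eqref{eq:rank} gives $|T_j\nu|\geq1/(2\sqrt n)-\mathcal E$. Estimate \eqref{eq:smooth} and Lemma~\ref{lem:M}(c) give $|T_jg|\leq1/(4\sqrt n)$. By \eqref{eq:norm},
\[
\mathcal E\geq\sqrt{W_m}\Big(\frac1{4\sqrt n}-\mathcal E\Big),\qquad\text{and so}\qquad\mathcal E\geq\frac18\sqrt{\frac{W_m}n}.
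\]
Because $n^{1/d}\geq K$, we have $m\lesssim d(nK)^{2/d}$. Now use $W_m\simeq m^{-\alpha}$ and \eqref{eq:reduce}.
\end{proof}

Our last theorem identifies the saturation constant at polynomial width.

\begin{theorem}\label{thm:stair}
Fix an odd $k$ and an integer $\ell\geq0$, and assume that $k=1$ or $\ell\geq k$. Let $d\to\infty$ with $d^\ell\ll n\ll d^{\ell+1}$. Then
\begin{equation}\label{eq:stair}
nE_n(f)^2=\frac{W_{2\ell+2}}{c_0}\,\|f\|^2+o(1),
\end{equation}
uniformly over $f=Ag$ with $g\in\mathcal L^2_*$ and $\|g\|\leq1$.
\end{theorem}

For $k=1$ we have $c_0=2/\pi$, and \eqref{eq:cm} turns \eqref{eq:stair} into \eqref{eq:relustair}.

\begin{proof}
All estimates below are uniform in $g$, with constants depending on $k$ and $\ell$. Put $\bar g=\int g\,d\mu_0$. By Lemma~\ref{lem:norm}, $\|f\|^2=c_0\bar g^2+O(1/d)$. We must therefore show that $nE_n(f)^2=W_{2\ell+2}\bar g^2+o(1)$.

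\emph{Lower bound.} Let $\nu$ have at most $n$ atoms. Since $W_{2\ell+2}\bar g^2\leq1$, we may assume $\|f-A\nu\|^2\leq1/n$. The term $j=0$ in \eqref{eq:norm} then gives $T_0\nu=\bar g+o(1)$. Also $n\beta_{2\ell+2}=O(nd^{-\ell-1})=o(1)$. By \eqref{eq:compare} and \eqref{eq:smooth},
\[
\sqrt n\,|T_j(\nu-g)|\geq|\bar g|-o(1)
\]
uniformly in even $j\geq2\ell+2$. The lower bound follows from \eqref{eq:norm} and \eqref{eq:reduce}.

\emph{Upper bound: the nonconstant part.} We first construct a measure $\nu'$ with
\begin{equation}\label{eq:cheap}
\|\nu'\|_1=O(d^{-1/4}),\qquad\|f-\bar gA\mu_0-A\nu'\|=o(n^{-1/2}).
\end{equation}
By \eqref{eq:ratio} and $|\lambda_0|\leq1$, the degrees above $\ell$ contribute $O(d^{-(\ell+1)/2})=o(n^{-1/2})$ to $f$. Thus $\nu'=0$ works for $\ell\leq1$. Otherwise it suffices to treat $\Pi_mg$ for each even $m$ with $2\leq m\leq\ell$.

Write $T_mg=\sum e_{i_1}\otimes\dots\otimes e_{i_{m-1}}\otimes y_{i_1\dots i_{m-1}}$. By the Cauchy--Schwarz inequality and \eqref{eq:smooth},
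\[
\sum|y_{i_1\dots i_{m-1}}|\leq D^{(m-1)/2}|T_mg|=O(d^{-1/2}).
\]
The symmetrization of $x_1\otimes\dots\otimes x_m$ equals $\frac1{m!}\EE\,\epsilon_1\cdots\epsilon_m(\sum_i\epsilon_ix_i)^{\otimes m}$, where the $\epsilon_i$ are independent random signs. Apply this identity to each term after scaling its last factor to length one. We obtain a measure $\nu_m$ with $T_m\nu_m=T_mg$ and $\|\nu_m\|_1=O(d^{-1/2})$. In particular, $\Pi_m\nu_m=\Pi_mg$.

To remove the other degrees of $\nu_m$, put $\delta=d^{-1/(4\ell)}$ and $J=4\ell(\ell+1)+\ell$. Since $\delta\gg d^{-1/2}$, the integral formula in \eqref{eq:gegen} gives $\delta^{-i}P_i(y\delta)\to y^i$ for $i,y\in\{0,\dots,J\}$. The limiting Vandermonde matrix is invertible. Hence there are numbers $\zeta_y=O(\delta^{-m})$ such that
\[
\widehat\zeta(i):=\sum_{y=0}^J\zeta_yP_i(y\delta)=\begin{cases}1,&i=m,\\0,&0\leq i\leq J,\ i\neq m.\end{cases}
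\]
The same formula gives $|P_i(t)|\leq\EE(t^2+\xi^2)^{(J+1)/2}$ for $i>J$. Therefore
\[
\sup_{i>J}|\widehat\zeta(i)|=O(\delta^{J+1-m})=O(d^{-\ell-1}).
\]

Replace each point mass $\delta_v$ in $\nu_m$ by the combination, with coefficients $\zeta_y$, of the uniform probability measures on the parallels $\{\theta\cdot v=y\delta\}$. This multiplies the component of degree $i$ by $\widehat\zeta(i)$. The resulting measure $\nu_m'$ satisfies
\[
\|\nu_m'\|_1=O(d^{-1/2}\delta^{-m})=O(d^{-1/4}),\qquad\|A\nu_m'-A\Pi_mg\|\leq\sup_{i>J}|\widehat\zeta(i)|\,\|A\nu_m\|=O(d^{-\ell-1}).
\]
Summing over $m$ proves \eqref{eq:cheap}. By Theorem~\ref{thm:upper}, $A\nu'$ can be approximated within $O(d^{-1/8}n^{-1/2})$ by $\lceil nd^{-1/4}\rceil=o(n)$ neurons.

\emph{Upper bound: the constant part.} Take $\tau$ and $L$ from Lemma~\ref{lem:cub}, and note that $L=o(n)$. Since $\tau$ has mass one, $|T_j(\tau-\mu_0)|^2=|T_j\tau|^2-\beta_j$ for even $j$. Thus \eqref{eq:norm} and \eqref{eq:cub} give
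\[
\|A\tau-A\mu_0\|^2\leq(1+o(1))\,W_{2\ell+2}/L.
\]
A uniformly random rotation of $\tau$ has mean $\mu_0$. Averaging $R$ independent rotations therefore divides the expected squared error by $R$. We obtain a measure $\nu$ with at most $RL$ atoms and
\[
\|A\nu-\bar gA\mu_0\|^2\leq(1+o(1))\frac{W_{2\ell+2}\bar g^2}{RL}.
\]

By \eqref{eq:split}, $A\nu$ is the sum of $RL$ neurons and a homogeneous polynomial of degree $k$. This polynomial costs two neurons if $k=1$, and at most $2B(k)=O(d^k)$ in general. Under our assumptions the cost is $o(n)$. We may therefore choose $R$ with $RL=(1-o(1))n$ so that the total width, including the nonconstant part, is at most $n$. The triangle inequality completes the proof.
\end{proof}

\begin{remark}
For ReLU, sampling $n$ independent uniform directions with equal weights, and removing the linear part, approximates $f\equiv1$ with expected squared error $(\frac\pi2-1+o(1))/n$. By Theorem~\ref{thm:stair}, optimizing all parameters gains nothing asymptotically when $1\ll n\ll d$. It gains a factor of about $8.1$ when $d\ll n\ll d^2$, and about $19.6$ when $d^2\ll n\ll d^3$.
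\end{remark}

\section{Conclusion}

Saturation of shallow ReLU$^k$ networks on the sphere requires neither separated parameters nor a fixed dimension. The lower bound \eqref{eq:lower} holds for the whole nonlinear class at every width. For odd $k$ its joint dependence on $n$ and $d$ is optimal, and for ReLU the exact constant is known between consecutive powers of $d$. In particular, the nonlinear saturation order on the sphere is $\frac{d+2k+1}{2d}$. For $d\geq2$ this is smaller than the order $k+1$ attained by very smooth functions on bounded Euclidean domains \cite{siegelhigh}.

Two questions remain open. For signed densities, which include all targets when $k$ is even, the two sides of \eqref{eq:main} may differ substantially below the threshold of Theorem~\ref{thm:exp}, and we have not identified the quantity that governs the error there. We have also not determined the exact constant in the transition ranges where $n$ is comparable to $d^\ell$.

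\end{document}
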